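# When Does Gradient Descent Learn a Single Neuron with Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian inputs, the squared loss of a ReLU neuron with bias has no spurious critical point with nonzero weights. We show that randomly initialized gradient descent can nevertheless take exponential time or fail altogether. For targets with non-positive bias, and initial weights at least as large as the target's, we determine exactly when. Let $\Lambda$ be the initial norm divided by the mean label. In dimension $d$, the failure probability is $Q(\lambda\sqrt{d/\Lambda})+o(1)$, where $Q$ is the Gaussian tail and $\lambda$ comes from a planar differential equation. For $1\ll\Lambda\ll d$, gradient descent succeeds after $\exp(\tilde\Theta(\Lambda))$ iterations, and we identify the leading constant of the exponent. An exponential slowdown persists for sums of many neurons. Finally, no Gaussian initialization scale lets such a sum learn a single neuron under all bounded distributions, unless its width is exponential in the inverse accuracy.

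## 1 Introduction

A single ReLU neuron is the smallest model in which gradient descent has to learn a feature. We study it with a bias term. Inputs are $x=(\tilde x,1)\in\mathbb R^{d+1}$, parameters are $w=(\tilde w,b_w)$, and labels are $y=\sigma(v^\top x)$, where $\sigma(t)=\max\{0,t\}$. The objective is

$$F(w)=\tfrac12\,\mathbb E\big[(\sigma(w^\top x)-y)^2\big].\tag{1}$$

Without a bias, and under Gaussian inputs, gradient flow converges at a linear rate from almost every initialization [17]. Vardi, Yehudai and Shamir [14] showed that a bias can cause failure. Their examples use inputs of bounded support, where the loss has a flat region. In their example with zero initial bias and uniform inputs, the target fires with exponentially small probability. Their guarantee for random initialization requires a small initial norm.

This leaves the canonical case open: Gaussian inputs, an arbitrary negative target bias, and an initialization of ordinary size. There is no flat region here, and $v$ is the only critical point with $\tilde w\ne0$. We solve this case asymptotically and then ask whether width helps. Write $\Lambda=\|\tilde w_0\|/\mathbb E[y]$.

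- In Section 3 we compute the limiting probability that gradient descent never learns the target. It rises from $0$ to $1/2$ at $\Lambda\asymp d$. With initial weights of unit norm, failure already occurs for a target that fires with probability about $1/d$.

- In Section 4 we compute the running time below this threshold, up to a factor $1+o(1)$ in the exponent. A target with bias $-B$ takes $\exp(\Theta(e^{B^2/2}))$ iterations. Even a target with no bias takes $\exp(\Theta(\|\tilde w_0\|))$ iterations once the learner's bias is trainable.

- In Section 5 we train a sum of $n$ neurons. Under Gaussian inputs, a stretched-exponential lower bound holds up to stretched-exponential width. Under general bounded distributions, every Gaussian initialization scale leaves loss $\Omega(\epsilon)$ forever, unless $n=\exp(\Omega(1/\epsilon))$.

## Related work

The closest work is [14]. We use two ideas from that line of research: the distance to the target decreases [4, 14, 17], and under spherical symmetry so does the angle [17]. Awasthi, Tang and Vijayaraghavan [2] give agnostic guarantees for gradient descent with moderate bias and a suitable random initialization. Arbitrary bias can be handled by other algorithms [5, 8], and GLMtron [7] learns a realizable neuron under every bounded distribution. The lower bound for correlational queries in [5] relies on adversarial labels, whereas our hard instances are noiseless.

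Arnekvist et al. [1] observed that small targets make ReLUs die more easily, and studied the role of momentum. Dead neurons have also been studied at initialization [9] and in teacher–student training [12]. Shamir [13] proved exponential convergence times caused by depth in linear networks. We are not aware of an earlier failure threshold or exponential iteration bound for a noiseless ReLU neuron under Gaussian inputs.

Sums of neurons with unit output weights are a standard model of over-parameterization [11]. Xu and Du [15] showed that, without biases and from a small initialization, they learn one neuron under Gaussian inputs in polynomial time. The worst-case lower bound of [17] is for width one. Failures of wide networks on other problems appear in [3, 6]. Our argument for small initializations uses the early alignment phenomenon of [3, 10].

## 2 Preliminaries

**Notations.** Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail. Let $g(t)=\mathbb E[\sigma(Z-t)]$ for $Z\sim\mathcal N(0,1)$. The letters $c,C$ denote positive constants that may change between lines. Outside Section 5 and Appendix D, they may depend on the step size.

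**Gradient methods.** We run $w_{t+1}=w_t-\eta\nabla F(w_t)$, where

$$\nabla F(w)=\mathbb E\big[(\sigma(w^\top x)-y)\,\mathbb 1(w^\top x>0)\,x\big].$$

Sections 3 and 4 use the following setting.

**Assumption 2.1.**

1. $\tilde x\sim\mathcal N(0,I_d)$, and $v=(\tilde v,-B)$ with $\|\tilde v\|=1$ and $B\ge0$.
2. The initial bias is $0$, and $\tilde w_0$ is uniform on the sphere of radius $\rho\ge1$.
3. The step size $\eta\in(0,1]$ is fixed.

Scaling $v$ and $w_0$ by a common factor scales the whole trajectory, so $\|\tilde v\|=1$ is only a normalization. Define

$$\mu=\mathbb E[y]=g(B),\qquad \Lambda=\rho/\mu,\qquad k=Q(B)/g(B).$$

We have $k\asymp1+B$ and $\Lambda\ge e^{B^2/2}$. Limits are taken along any sequence of problems with

$$d\to\infty,\qquad\Lambda\to\infty,\qquad B\to B_\infty\in[0,\infty].$$

Bounded $\Lambda$ is covered in Remark 4.4.

## 3 A sharp threshold for convergence

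**Theorem 3.1.** *Under Assumption 2.1, there are constants $\kappa=\kappa(\eta)\in(0,1)$ and $\lambda=\lambda(\eta,B_\infty)\in(0,\infty)$ such that:*

- *With probability $Q(\lambda\sqrt{d/\Lambda})+o(1)$, the iterates converge to a neuron that never fires, with weights $0$ and bias $-(\kappa+o(1))\rho$.*
- *With probability $1-Q(\lambda\sqrt{d/\Lambda})+o(1)$, the iterates converge to $v$.*

The proof is in Appendix B. To see the idea, let $\tau=-b_w/\|\tilde w\|$ be the learner's firing threshold, and let $m$ be the cosine of the angle between $\tilde w$ and $\tilde v$.

At first the labels are negligible, so gradient descent tries to silence the neuron. The bias settles near $-\kappa\rho$ while the weights keep shrinking, and so $\tau$ grows. The neuron then sees only the far tail of the distribution in its own direction. If $m<0$, the mean label there is reduced by a factor of roughly $e^{-k|m|\tau}$.

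The labels would begin to matter when $\tau\asymp\sqrt\Lambda/k$. Since $|m|\asymp d^{-1/2}$, they have already faded by then if $m<0$ and $\Lambda\gg d$.

The constants are defined as follows. The number $-\kappa$ is the limiting bias of gradient descent with zero labels and $\rho=1$. Let

$$G_B(\xi)=\frac{g(B+\xi/k)}{g(B)},\qquad\theta_B=k^{-2},\qquad G_\infty(\xi)=e^{-\xi},\qquad\theta_\infty=0,$$

and write $G,\theta$ for these objects at $B_\infty$. After rescaling, the pair $(\tau,-m)$ follows

$$\dot X=1-\theta X^2G(XM),\qquad\dot M=G'(XM),\qquad(X(0),M(0))=(0,a).\tag{2}$$

There is a critical value $a^*\in(0,\infty)$. Below it $M$ becomes negative, and above it $M$ stays bounded away from zero. Then $\lambda=a^*/\sqrt\kappa$.

## 4 The number of iterations

Fix $\epsilon\in(0,1/4]$, and let $T$ be the first $t$ with $F(w_t)\le\epsilon F(0)$. Let $X^*\in(0,\infty)$ be the supremum of $X$ along the maximal solution of (2) with $a=0$.

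**Theorem 4.1.** *Under Assumption 2.1:*

1. *If $\Lambda=o(d)$, then with probability $1-o(1)$,*
$$\log T=\Big(\frac{\kappa (X^*)^2}{2}+o(1)\Big)\frac{\Lambda}{k^2}.$$
2. *If $k^2=o(d/\log d)$, then with probability $1-o(1)$,*
$$\log T\ge \frac{c}{k^2}\min\{\Lambda,\ d/\log d\}.$$

We prove this in Appendix C. A neuron with threshold $\tau$ fires with probability $e^{-(1+o(1))\tau^2/2}$, and its gradient is correspondingly small. The running time is therefore determined by the largest threshold ever reached. Most of the work is to show that this maximum is the one predicted by (2).

**Corollary 4.2.** *Under Assumption 2.1:*

1. *Let $\rho=1$ and $B=\sqrt{2\alpha\log d}$ for a fixed $\alpha>0$, so that $F(0)=d^{-\alpha+o(1)}$. If $\alpha<1$, then $T=\exp(\Theta(d^\alpha))$ with high probability. If $\alpha\ge1$, then $T\ge\exp(\Omega(d/\log^2d))$ with high probability, and the probability of converging to $v$ tends to $1/2$.*
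2. *Let $B=0$ and $1\ll\rho\ll d$. Then $T=\exp(\Theta(\rho))$ with high probability.*

The first part uses $k^2\mu\sim\varphi(B)$. In the second part, freezing the learner's bias at zero would give a linear rate independent of $\rho$ (see [17] for gradient flow). Thus the slowdown is caused entirely by training the bias.

**Remark 4.3 (Fixed features).** A biased neuron is a standard example of what gradient descent can learn and random features cannot [14, 16]. At unit initialization scale, the comparison can reverse. The Hermite coefficients of $y$ above degree $D$ have squared mass at most $Q(B)/D$, while $\mathbb E[y^2]\ge Q(B)/k^2$. Hence degree $O(k^2)$ suffices for loss $F(0)/4$. In Corollary 4.2(1), this requires only $d^{O(\log d)}$ fixed monomials.

**Remark 4.4 (Bounded $\Lambda$).** In this case $\rho$ and $B$ are bounded. By Lemma A.1(1), one step makes $m$ positive with probability $1-o(1)$. Lemma A.2 then gives $T=O(\log(1/\epsilon))$.

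## 5 Negative results for wide networks

We now replace the learner in (1) by

$$f_W(x)=\sum_{i=1}^n\sigma(w_i^\top x),$$

and train all weights and biases by gradient descent. The natural step size is of order $1/n$.

### 5.1 Gaussian inputs

**Theorem 5.1.** *Let $\tilde x\sim\mathcal N(0,I_d)$ with $d\ge1$, and let $y$ be any label with $\mathbb E[e^{y^2/4}]\le2$. Suppose every neuron starts with bias $0$ and weights of norm $\rho$, and let $\eta\le1/n$. Put $R=\rho/\sqrt{\log(en)}$. If $R\ge C$, then*

$$F(W_t)\ge F(0)-n\exp(-cR^{2/3})\qquad\text{for all }t\le\exp(cR^{2/3}).$$

The targets of Assumption 2.1 satisfy the condition on $y$. For the unit target with no bias, every width $n\le e^{c\sqrt\rho}$ therefore needs $e^{\Omega(\sqrt\rho)}$ iterations to reach loss $F(0)/2$. This holds even if all neurons initially point at the target.

The proof, in Appendix D.1, shows that no neuron can become small quickly. Shrinking its weights drives its bias down, and the bias recovers exponentially slowly.

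### 5.2 Arbitrary initialization scale

A small initialization avoids these problems under the distributional assumptions of [14]. Without such assumptions, tuning the scale and the width together is not enough.

**Theorem 5.2.** *There is a universal $c>0$ with the following property. Let $\epsilon\in(0,c)$, $d\ge1/\epsilon$, $n\le e^{c/\epsilon}$ and $\eta\le c/n$. Take any $\varsigma>0$, and initialize the $\tilde w_i$ independently from $\mathcal N(0,\varsigma^2I_d)$, with zero biases. Then there are a distribution on the unit ball and a target neuron with $\|v\|\le1$ such that, with probability at least $1-e^{-c/\epsilon}$,*

$$F(W_t)\ge c\epsilon\qquad\text{for all }t\ge0.$$

By comparison, GLMtron solves all these problems with one neuron in polynomial time [7].

The proof is in Appendix D.2. If $n\varsigma$ is small, the neurons move together and all abandon the same positive example. Otherwise, zero-labeled inputs lower all biases before any neuron can isolate a positive example near the origin.

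## 6 Discussion

For a neuron with bias, the absence of spurious critical points says little about efficiency. Gradient descent corrects an oversized output partly by making the neuron fire rarely, and undoing this takes exponential time. The results also apply to warm starts: a neuron that has learned one bias-free target of unit norm starts at $\rho=1$ for the next.

Our wide networks have output weights fixed at $1$. We do not prove lower bounds for signed or trained output weights, where neurons can cancel each other or shrink without lowering their biases. Whether such networks learn a single neuron efficiently under every bounded distribution is left open, as is the exact exponent in Theorem 4.1 when $\Lambda\gg d$.

## References

[1] I. Arnekvist, J. F. Carvalho, D. Kragic, J. A. Stork. The effect of target normalization and momentum on dying ReLU. arXiv:2005.06195.

[2] P. Awasthi, A. Tang, A. Vijayaraghavan. Agnostic learning of general ReLU activation using gradient descent. arXiv:2208.02711.

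[3] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.

[4] S. Frei, Y. Cao, Q. Gu. Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426.

[5] A. Guo, A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. arXiv:2411.14349.

[6] D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.

[7] S. Kakade, V. Kanade, O. Shamir, A. Kalai. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[8] Z. Liu, Z. Wang, Y. Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

[9] L. Lu, Y. Shin, Y. Su, G. E. Karniadakis. Dying ReLU and initialization: theory and numerical examples. arXiv:1903.06733.

[10] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

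[11] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[12] K. J. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner, J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595.

[13] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587.

[14] G. Vardi, G. Yehudai, O. Shamir. Learning a single neuron with bias using gradient descent. arXiv:2106.01101.

[15] W. Xu, S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034.

[16] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. arXiv:1904.00687.

[17] G. Yehudai, O. Shamir. Learning a single neuron with gradient methods. arXiv:2001.05205.

# Appendices

## A Auxiliary Results

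Let $\ell=g/Q$. We use the following standard Gaussian facts:

- The functions $g$ and $Q$ are log-concave, and $g'=-Q$.
- The function $\ell$ is decreasing, $\ell(0)<1$, and $\varphi(t)/Q(t)=t+\ell(t)$.
- For $t\ge0$, we have $1/(t+2)\le\ell(t)\le1/t$.

In particular, $\max\{1,B\}\le k\le B+2$ and $k=O(\sqrt{\log\Lambda})$.

Each $G_B$ is positive, decreasing and convex, with $G_B'(\xi)=-Q(B+\xi/k)/Q(B)$. Both $G_B\to G$ and $G_B'\to G'$ hold locally uniformly. The tangent lines to $\log g$, $\log Q$ and $\log\varphi$ at $B$ give

$$G_B,\ |G_B'|,\ G_B''\le e^{|\xi|}\quad(\xi\in\mathbb R),\qquad G_B,\ |G_B'|\le e^{-c\xi}\quad(\xi\ge0).\tag{3}$$

For an iterate $w$, write

$$r=\|\tilde w\|,\quad u=\tilde w/r,\quad m=u^\top\tilde v,\quad\beta=-b_w,\quad\tau=\beta/r,\quad\delta=\eta Q(\tau).$$

Let $z=u^\top\tilde x$ and $f=\sigma(w^\top x)$, and define

$$Y=\mathbb E[y\mid z>\tau],\qquad H=\mathbb E[yz\mid z>\tau],\qquad P=\Pr[y>0\mid z>\tau].$$

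A superscript $+$ denotes the next iterate.

**Lemma A.1.**

1. *The update is*
$$\tilde w^+=\big((1-\delta)r+\delta H\big)u+\delta P(\tilde v-mu),\qquad\beta^+=\beta+\delta\big(r\ell(\tau)-Y\big).$$
*Moreover, $m^+\ge m$, and $u$ turns toward $\tilde v$ by an angle whose sine is $\delta P\sqrt{1-m^2}/r^+$.*
2. *If $\tau\ge0$, then $\tau^+\le\tau+2\eta\varphi(\tau)\le\tau+1$. If $\tau<0$ and $m\ge0$, then $\tau^+\le1$.*
3. *If $\tau>0$ and $\tau^2Y\ge\beta$, then $\tau^+\le\tau$.*
4. *We have*
$$\|w^+-v\|^2\le\|w-v\|^2-\eta\,\mathbb E[(f-y)^2\mathbb 1(z>\tau)],$$
$$\|w^+\|^2\le\|w\|^2+\delta\,\mathbb E[y^2\mid z>\tau].$$
*In particular, $\beta_t\le\rho+2\|v\|$ for all $t$.*

*Proof.* (1) Gaussian integration by parts gives $\mathbb E[f\tilde x]=Q(\tau)\tilde w$ and

$$\mathbb E[y\tilde x\mid z>\tau]=Hu+P(\tilde v-mu),\qquad H=mP+\tfrac{\varphi(\tau)}{Q(\tau)}\mathbb E[y\mid z=\tau].$$

Together with $\mathbb E[f]=rg(\tau)$, this gives the update. Since $H\ge mP$ and $\delta<1$, the vector $\tilde w^+$ is a positive multiple of $u$ plus a non-negative multiple of $\tilde v$.

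(2) In both cases $H\ge0$. Hence $r^+\ge(1-\delta)r$, while $\beta^+\le r(\tau+\eta g(\tau))$. If $\tau\ge0$, this gives $\tau^+\le\tau+\eta\varphi(\tau)/(1-\delta)$, with $\delta\le1/2$. If $\tau<0$, use $\tau+g(\tau)=g(-\tau)$ and $1-\delta\ge Q(-\tau)$ to get $\tau^+\le\ell(-\tau)<1$.

(3) We have $r\ell(\tau)\le\beta/\tau^2\le Y$ and $H\ge\tau Y\ge r$. Thus $\beta^+\le\beta$ and $r^+\ge r$.

(4) Let $D=\mathbb E[(f-y)^2\mathbb 1(z>\tau)]$. Since $\mathbb E[xx^\top]=I$, we have $\|\nabla F\|^2\le D$. On $\{z>\tau\}$ we have $(f-y)(w-v)^\top x\ge(f-y)^2$, so $\langle\nabla F,w-v\rangle\ge D$. Also $\langle\nabla F,w\rangle=\mathbb E[(f-y)f]$. Expand the two squared norms and use $\eta\le1$. ∎

**Lemma A.2.** *If $m_{t_0}\ge0$, then $w_t\to v$. More precisely, $\bar\tau=\sup_{t\ge t_0}\max\{\tau_t,0\}$ is at most $\max\{\tau_{t_0},\,1+\sqrt{(\rho+2\|v\|)/\mu}\}$, and for $t\ge t_0$,*

$$\|w_t-v\|^2\le\|w_0-v\|^2\exp\big(-\eta(t-t_0)e^{-(\bar\tau+B+C)^2/2}\big).$$

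*Proof.* From time $t_0$ on we have $m\ge0$. So $\mathbb E[y\mid z]$ is non-decreasing, and $Y\ge\mu$. Lemma A.1(2)–(4) gives the bound on $\bar\tau$.

In a plane containing $u$ and $\tilde v$, consider the unit disc centered at $p=(\bar\tau+1)u+(B+1)\tilde v$. Both neurons fire on its interior. With $L=\bar\tau+B+3$, the planar Gaussian density there is at least $e^{-L^2/2}/(2\pi)$.

The mean square of an affine function $a^\top\tilde x+b$ on this disc is

$$(a^\top p+b)^2+\|a\|^2/4\ge c(\|a\|^2+b^2)/L^2.$$

Hence $\mathbb E[(f-y)^2\mathbb 1(z>\tau)]\ge cL^{-2}e^{-L^2/2}\|w-v\|^2$. Apply Lemma A.1(4). ∎

**Lemma A.3.** *Let $\tau\ge0$ and $\xi=-km\tau$.*

1. *If $m\le0$, then $Y\le\mu e^{-c\xi}$, $H\le(\tau+1)\mu e^{-c\xi}$ and $P\le k\mu e^{-c\xi}$.*
2. *If $km\to0$ and $\xi$ is bounded, then uniformly in $\tau$,*
$$Y=\mu(G(\xi)+o(1)),\qquad H=\tau Y+O(\mu),\qquad P=k\mu(|G'(\xi)|+o(1)).$$

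*Proof.* Put $s=\sqrt{1-m^2}$. Then

$$\mathbb E[y\mid z]=s\,g\big((B-mz)/s\big),\qquad\Pr[y>0\mid z]=Q\big((B-mz)/s\big).$$

For (1), the argument of $g$ and $Q$ is at least $B+\xi/k$ when $z>\tau$. Use (3) and $\mathbb E[z\mid z>\tau]\le\tau+1$.

For (2), write $z=\tau+\zeta$. Given $z>\tau$, the variable $\zeta$ is stochastically dominated by $|Z|$. The argument equals $B+(\xi+\Delta)/k$, where

$$|\Delta|\le C\big(m^2(k^2+|\xi|)+k|m|\zeta\big)=o(1)(1+\zeta).$$

Apply the mean value theorem and (3), and integrate over $\zeta$. ∎

## B Proofs from Section 3

We first check that $\kappa$ is well defined. With zero labels and $\rho=1$, Lemma A.1(1) gives

$$r^+=(1-\delta)r,\qquad\beta^+-\beta=\ell(\tau)(r-r^+),\qquad\tau^+\ge\tau+\eta\varphi(\tau).$$

Thus $\tau_t\to\infty$, $r_t\to0$, and $\beta_t$ increases to a limit $\kappa\in(0,\ell(0)]$.

### B.1 Reduction to a planar system

Let $S\to\infty$ be a scale for which $\nu=k^2S^2/(\kappa\Lambda)$ is at most $1$ and converges to some $\nu_\infty$. Except in the proof of Theorem 4.1(2), we take $S=\sqrt{\kappa\Lambda}/k$, so that $\nu=1$. Define

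$$X=\frac{\kappa\rho}{Sr},\qquad M=-kSm,\qquad\hat\beta=\frac{\beta}{\kappa\rho}.$$

Then

$$\tau=\hat\beta SX,\qquad\xi=\hat\beta XM,\qquad\frac\mu r=\frac{\nu X}{k^2S}.\tag{4}$$

Call a sequence of times, one for each problem, *regular* if $r/\rho\to0$ and $\hat\beta\to1$ along it.

**Lemma B.1.**

1. *If $M_0$ is bounded below, there are regular times $t_1\le S$ such that $X_t\to0$, $M_t-M_0\to0$ and $0\le\tau_t=o(S)$, uniformly for $t\le t_1$.*
2. *Suppose $M_0\to a\in\mathbb R$, and the solution from $(0,a)$ of*
$$\dot X=1-\nu_\infty\theta X^2G(XM),\qquad\dot M=\nu_\infty G'(XM)\tag{5}$$
*exists on $[0,s_0]$. Then there are regular times $t_2$ with $(X_{t_2},M_{t_2})\to(X(s_0),M(s_0))$. Up to time $t_2$ we have $\tau\ge0$ and $m=o(1)$. Moreover,*
$$\bar\tau:=\max_{t\le t_2}\tau_t=\Big(\max_{s\le s_0}X(s)+o(1)\Big)S,\qquad t_2=O\big(S/Q(\bar\tau)\big).$$

*Proof.* (1) While $\tau\ge0$ is bounded and $M$ is bounded below, Lemma A.3 gives $Y,H,P=O(k\mu)=o(\rho)$. By induction, for each fixed $t$ the pair $(r_t,\beta_t)/\rho$ tends to its value under zero labels. Each of these steps changes $M$ by $O(k^2S/\Lambda)=O(1/S)$. Now let $t_1\to\infty$ sufficiently slowly.

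(2) From time $t_1$, advance a clock by $\delta X$ at each step. Stop when the clock passes $s_0$, or when one of the following conditions fails:

- $(X,M)$ is within distance $1$ of the solution curve.
- $\hat\beta\in[1/2,2]$.
- $r\le\kappa\rho/2$.

Before stopping, $1\le\tau\asymp SX$ and Lemma A.3(2) applies. Hence $Y+H+P=O(k\mu SX)=o(\rho)X$. Summing the inequality $r^+\le(1-\delta)r+\delta(H+P)$ gives

$$r_t+\sum\delta r\le r_{t_1}+o(\rho)\sum\delta X=o(\rho).$$

The total change of $\beta$ is at most $\sum\delta(r+Y)=o(\rho)$. So the last two conditions never fail, and uniformly $\hat\beta\to1$, $\tau\to\infty$ and $\delta\to0$.

By (4) and Lemma A.3(2),

$$\frac Hr=\nu_\infty\theta X^2G(XM)+o(1),\qquad\frac Pr=\frac X{kS}\big(\nu_\infty|G'(XM)|+o(1)\big).$$

Lemma A.1(1) now gives

$$X^+-X=\delta X\big(1-\nu_\infty\theta X^2G(XM)+o(1)\big),$$
$$M^+-M=\delta X\big(\nu_\infty G'(XM)+o(1)\big).$$

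These are Euler steps for (5), with step sizes and vector field errors that tend to zero uniformly. By the discrete Grönwall inequality, the iterates stay within $o(1)$ of the solution. So the process is stopped by the clock, at a time $t_2$.

Finally, $X\ge2/S$ throughout, so each step advances the clock by at least $2\eta Q(\bar\tau)/S$. This bounds $t_2$. ∎

**Lemma B.2.** *There is $a^*\in(0,\infty)$ with the following properties. If $a<a^*$, the solution of (2) reaches $M<0$ in finite time. If $a>a^*$, then $X\to\infty$ and $\inf M>0$.*

*Proof.* Call $a$ *safe* if $M$ becomes negative. The safe values form an open set containing $(-\infty,0]$.

Suppose $a$ is not safe. Then $0\le M(s)\le a$ and $0\le X(s)\le s$, so the solution is global. It has unbounded $X$, since otherwise $\dot M$ would be bounded above by a negative constant.

At a zero of $\dot X$ we have $\ddot X=-\theta X^3G'(XM)^2<0$. After such a zero, $X$ could never increase again. Thus $\dot X>0$ always, and the orbit is the graph of a function $M_a:[0,\infty)\to[0,\infty)$ satisfying

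$$\frac{dM}{dX}=\frac{G'(XM)}{1-\theta X^2G(XM)}.$$

On and above this graph the denominator is positive. The right-hand side is non-decreasing in $M$ there, because $G$ and $|G'|$ are decreasing. For $a'>a$, the difference $M_{a'}-M_a$ is therefore non-decreasing. Hence $M_{a'}$ is defined for all $X$ and is at least $a'-a$.

Let $a^*>0$ be the infimum of the values that are not safe. It remains to show that it is finite. For large $a$, while $M\ge a/2$, the denominator is at least $1/2$ by (3). The total decrease of $M$ is then at most $2\int_0^\infty e^{-caX/2}dX<a/2$. So $a$ is not safe. ∎

### B.2 The trapping region

**Lemma B.3.** *There is $c_0>0$ with the following property. Let $M_\circ>0$ and $X_\circ\ge0$ satisfy*

$$\sup_{x\ge X_\circ}x^2e^{-c_0M_\circ x}\le c_0,\qquad\int_{X_\circ}^\infty e^{-c_0M_\circ x}\,dx\le c_0M_\circ.\tag{6}$$

*Suppose $X\ge X_\circ$ and $M\ge M_\circ$ at regular times $t_2$. Then, for all sufficiently late problems in the sequence, $r_t\to0$ and $\beta_t\to(\kappa+o(1))\rho$ as $t\to\infty$.*

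*Proof.* We show by induction from $t_2$ that $X$ and $\beta$ are non-decreasing, $M\ge M_\circ/2$, and $\hat\beta\in[1/2,2]$.

These conditions give $\tau\ge1$, $1/S\le2X$ and $\xi\ge M_\circ X/4$. For small enough $c_0$, Lemma A.3(1), (4) and (6) yield

$$H+P+3\tau Y\le CrX^2e^{-c\xi}\le r/2.$$

Since $\ell(\tau)\ge1/(3\tau)$, Lemma A.1(1) gives

$$(1-\delta)r\le r^+\le(1-\delta/2)r,\qquad0\le\beta^+-\beta\le2(r-r^+).$$

So $\beta$ increases in total by at most $2r_{t_2}=o(\rho)$, and $\delta X/2\le X^+-X\le X$.

The rotation angle is at most its tangent, which is at most $2\delta P/r$. Therefore

$$M-M^+\le2\delta Xe^{-c\xi}\le4\int_X^{X^+}e^{-cM_\circ x/8}\,dx.$$

By (6), these decrements sum to at most $M_\circ/2$. This closes the induction.

If $r_t$ had a positive limit, then $\delta_t$ would be bounded below. This contradicts $r^+\le(1-\delta/2)r$. ∎

### B.3 Proof of Theorem 3.1

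Fix $\iota\in(0,a^*)$. We claim that, for all sufficiently late problems, every initialization with $M_0\le a^*-\iota$ converges to $v$, and every initialization with $M_0\ge a^*+\iota$ satisfies the conclusion of Lemma B.3. A sequence of counterexamples would have a subsequence in one of four cases.

- If $M_0\le0$, Lemma A.2 applies at once.
- If $M_0\to a\in[0,a^*)$, Lemmas B.1 and B.2 show that $m$ becomes positive. Lemma A.2 then applies.
- If $M_0\to a\in(a^*,\infty)$, let $M_\circ$ be half the infimum of $M$ along the solution of (2). Choose $X_\circ$ large enough for (6). Lemmas B.1 and B.2 provide the times required by Lemma B.3.
- If $M_0\to\infty$, take $X_\circ=0$ and a large constant $M_\circ$. Then (6) holds, and Lemma B.3 applies at the times $t_1$.

This proves the claim.

Now $M_0=-\sqrt{\kappa\Lambda}\,m_0$, and $\sqrt d\,m_0$ converges in distribution to $\mathcal N(0,1)$. Hence

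$$\Pr[M_0\ge a^*\pm\iota]=Q\big((a^*\pm\iota)\sqrt{d/(\kappa\Lambda)}\big)+o(1).$$

Since $a^*>0$, we have $\sup_{s\ge0}|Q((a^*\pm\iota)s)-Q(a^*s)|\to0$ as $\iota\to0$. The theorem follows. ∎

## C Proofs from Section 4

Consider the solution of (2) with $a=0$.

- If $B_\infty<\infty$, then $G(XM)\ge1$, so $X\le\theta^{-1/2}$. Also $-1/Q(B_\infty)\le\dot M\le-1$.
- If $B_\infty=\infty$, then $X(s)=s$ and $\dot M=-e^{s|M|}$. This solution blows up at a finite time, which equals $X^*$.

In both cases $0<X^*<\infty$ and $M\to-\infty$.

### C.1 Lower bounds

The learner's output is a function of $z$. The Hermite expansion of $y$ gives $\mathbb E\big[\mathbb E[y\mid z]^2\big]\le\mu^2+m^2\mathbb E[y^2]$. Also $\mu^2\le Q(B)\mathbb E[y^2]\le\mathbb E[y^2]/2$. Therefore

$$F(w)\ge(1/2-m^2)F(0).$$

It follows that $T>t_2$ whenever Lemma B.1(2) applies.

Suppose the threshold reaches a level $\bar\tau\ge3$ by time $t_2$. After the last preceding time at which $\tau\le\bar\tau-2$, the next value is at most $\bar\tau-1$. Each further step adds at most $2\varphi(\bar\tau-2)$, by Lemma A.1(2). Thus

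$$T\ge e^{(\bar\tau-2)^2/2}.\tag{7}$$

For part (1), $M_0\to0$ in probability. Lemma B.1 allows $\bar\tau=(X^*-\iota)S$ for any small fixed $\iota>0$. Since $S^2=\kappa\Lambda/k^2$, (7) gives the lower bound.

For part (2), take $S=\min\{\sqrt{\kappa\Lambda},\sqrt{d/\log d}\}/k$, which tends to infinity. With probability $1-o(1)$ we have $|M_0|\le1$. Pass to any subsequence on which $\nu$ and $M_0$ converge. By (3), the solution of (5) has $\dot X\ge1/2$ on an interval of universal length. So $\tau$ reaches $cS$, and (7) applies.

### C.2 The largest threshold

**Lemma C.1.** *If $M_0\to0$, then $\sup_t\tau_t\le(X^*+o(1))S$.*

*Proof.* Fix $\iota\in(0,X^*)$, and let $A$ be a large constant chosen below. Lemma B.1 gives regular times $t_2$ with $M_{t_2}\to-A$, up to which $\tau\le(X^*+o(1))S$. From then on $m$ is positive and non-decreasing, and Jensen's inequality gives $Y\ge m\tau-B$.

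*Case $B_\infty<\infty$.* Here $S^2\asymp\rho$ and $\beta=O(\rho)$. After $t_2$, whenever $\tau\ge X^*S$, we have $Y\ge AX^*/(2k)-B$. For large $A$ this implies $\tau^2Y\ge\beta$. Lemma A.1(2)–(3) finishes this case.

*Case $B_\infty=\infty$.* Let $m_*=(B+1)/(X^*S)$, so that $k^2m_*\to0$. Once $m\ge m_*$, the condition $\tau\ge X^*S$ implies $Y\ge1$. Since $S^2\gg\rho+2\|v\|$, Lemma A.1(3) again prevents any increase of such a threshold.

It remains to rule out that $\tau$ first reaches $(X^*+\iota)S$ at a time $t_3>t_2$ with $m_{t_3}<m_*$. Suppose it does.

**Step 1: the norm stays below $\rho$.** For $t_2\le t<t_3$, Lemma A.1(1) gives

$$m^+-m\ge c\,\delta P/r^+.\tag{8}$$

Given $z>\tau$, the label is stochastically dominated by $2(B+1)+|Z|+|Z'|$, where $Z,Z'$ are independent standard Gaussians. Hence

$$\mathbb E[y^2\mathbb 1(y>Ck)\mid z>\tau]\le Q(B)\le P,$$

and so $\mathbb E[y^2\mid z>\tau]\le Ck^2P$. Lemma A.1(4) and (8) now give $\|w^+\|-\|w\|\le Ck^2(m^+-m)$. Summing,

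$$\|w_t\|\le(\kappa+o(1))\rho+Ck^2m_*\le\rho.$$

**Step 2: the final climb is impossible.** Consider the consecutive steps just before $t_3$ that start with $\tau\ge(X^*+\iota/2)S$. Together they raise $\tau$ by at least $\iota S/2-1$. Each raises it by at most $2\eta\varphi(\tau)\le C\delta S$. Therefore

$$\sum\delta\ge c\iota.\tag{9}$$

In these steps $\delta\le e^{-cS^2}$ and $H+P=O(S^2)$. By Step 1,

$$r^+\le\beta/\tau+\delta(H+P)\le C\rho/S.$$

Put $q=X^*Sm$, so $q\le\min\{m\tau,B+1\}$. Since $km\to0$, we have $P\ge cQ(B-q)$. Moreover, for large $B$,

$$\log\frac{Q(B-q)}{Q(B)}\ge\int_{B-q}^Bt\,dt\ge\frac{kq}4.$$

Let $N=kq$. Using (8) and $S^2/\rho=\kappa/(kQ(B))$, we obtain

$$N^+-N\ge c\,\delta e^{N/4}.$$

The steps that start with $N\in[j,j+1)$ thus contribute at most $Ce^{-j/4}+e^{-cS^2}$ to $\sum\delta$. The second term accounts for the last such step. Only integers $X^*A-2\le j\le k(B+1)$ occur, so

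$$\sum\delta\le Ce^{-X^*A/4}+o(1).$$

The constants do not depend on $A$. For large $A$ this contradicts (9). ∎

### C.3 The upper bound in Theorem 4.1

By Lemma B.1, $m$ becomes positive by a time $O(S/Q(\bar\tau))$, where $\bar\tau=\sup_t\tau_t$. By Lemma C.1, $\bar\tau\le(X^*+o(1))S$.

Apply Lemma A.2 from that time. We have $F(w)\le\|w-v\|^2/2$ and $F(0)\ge\mu^2/2$, while $\|w_0-v\|/\mu\le\Lambda^C$. Hence

$$T\le O\big(S/Q(\bar\tau)\big)+Ce^{(\bar\tau+B+C)^2/2}\log(\Lambda/\epsilon).$$

Since $B=o(S)$ and $\log\Lambda=o(S^2)$, we get $\log T\le\big((X^*)^2/2+o(1)\big)S^2$. ∎

## D Proofs from Section 5

Write $f=f_W$, $f_i=\sigma(w_i^\top x)$ and $\mathbb 1_i=\mathbb 1(w_i^\top x>0)$. Let $b_i$ be the bias of neuron $i$.

### D.1 Proof of Theorem 5.1

**Lemma D.1.** *If $\|w_i\|\ge L\ge C$, then both $\mathbb E[(|y|-f_i)\mathbb 1_i]$ and $\mathbb E[2|y|f_i-f_i^2]$ are at most $e^{-cL^{2/3}}$.*

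*Proof.* The case $\tilde w_i=0$ is immediate. Otherwise let $\tau$ be the neuron's threshold, let $E$ be the event that it fires, and put $s=\max\{\tau,0\}+2$. Jensen's inequality and the bounds on $\ell$ give

$$\mathbb E[y^2\mid E]\le4\log\frac2{Q(\tau)}\le Cs^2,\qquad\mathbb E[f_i\mid E]=\frac{\|w_i\|\ell(\tau)}{\sqrt{1+\tau^2}}\ge\frac{cL}{s^2}.$$

If $s^3\le c'L$ for a small constant $c'$, both expectations in the lemma are non-positive by Cauchy–Schwarz. Otherwise, both are at most

$$\mathbb E[(|y|+y^2)\mathbb 1_i]\le Cs^2Q(\tau)\le e^{-cL^{2/3}}.\qquad∎$$

Fix a neuron $i$. Let $t_i$ be the first time at which $\tilde w_i$ is more than $\rho/2$ from its initial value, or $b_i<-\rho$.

**Before $t_i$.** We have $A_i:=\mathbb E[f\mathbb 1_i]\ge\mathbb E[f_i]\ge c\rho$. In particular, $\|y\|_{L^2}\le A_i/2\le\|f\|_{L^2}$.

Since $\|\nabla F\|^2\le n\,\mathbb E[(f-y)^2]$ and $\eta\le1/n$,

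$$\|W^+\|^2\le\|W\|^2+\eta\,\mathbb E[y^2-f^2]\le\|W\|^2.$$

Thus $\|f\|_{L^2}\le\sqrt n\,\|W\|\le n\rho$.

For a unit vector $u$, split according to whether $|u^\top\tilde x|$ exceeds $K=C\sqrt{\log(en)}$. Cauchy–Schwarz on the tail gives

$$\mathbb E[f\mathbb 1_i|u^\top\tilde x|]\le KA_i+n\rho\,\mathbb E[Z^2\mathbb 1(|Z|>K)]^{1/2}\le CKA_i.$$

So each step moves $\tilde w_i$ by at most $C\eta KA_i$ and lowers $b_i$ by at least $\eta A_i/2$. At time $t_i$ we therefore have $b_i\le-2L$, where $L=cR\le\rho/2$. Before that time, $\|w_i\|\ge\rho/2\ge L$.

**After $t_i$.** As long as $b_i\le-L$, Lemma D.1 and $f\ge f_i$ give

$$b_i^+-b_i=\eta\,\mathbb E[(y-f)\mathbb 1_i]\le e^{-cL^{2/3}}.$$

Hence every neuron has norm at least $L$ for all $t\le e^{cL^{2/3}}$. At these times, $f^2\ge\sum_if_i^2$ and Lemma D.1 give

$$2F(0)-2F(W_t)\le\sum_i\mathbb E[2|y|f_i-f_i^2]\le ne^{-cL^{2/3}}.\qquad∎$$

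### D.2 Proof of Theorem 5.2

We choose small universal constants $\alpha$ and $c_0\le1/15$ below, and choose the constant in the theorem last. By Gaussian concentration and a union bound, the following hold at initialization with the stated probability:

- The first two coordinates of every $\tilde w_i$ are at most $c_0\varsigma/\sqrt\epsilon$ in absolute value.
- The projections of the $\tilde w_i$ onto $e_1^\perp$ have norms in $[\varsigma\sqrt d/2,\,2\varsigma\sqrt d]$ and pairwise angles at most $2\pi/3$.

**Case I: $n\varsigma\le\alpha\sqrt\epsilon$.** Use only the first two coordinates and the bias coordinate. Take

$$x_1=(\tfrac14,0,1),\qquad x_2=(-\tfrac14,0,1),\qquad x_3=(-\tfrac34,\tfrac14,1),\qquad v=\tfrac1{10}(4,8,2),$$

with probabilities $p_1=p_2=(1-p)/2$ and $p_3=p$.

A neuron that initially fires on none of these points never moves. Discard all such neurons, and let $n'$ be the number remaining. The claim is immediate if $n'=0$.

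Let $U_i$ be $10n'w_i$ restricted to our three coordinates, so $\|U_i\|\le\alpha$ initially. Let $h=\eta n'$, and measure time by $s=ht$. The scaled labels are $(y_1,y_2,y_3)=(3,1,1)$, and

$$U_i^+=U_i+h\sum_jp_j(y_j-o_j)\mathbb 1(U_i^\top x_j>0)\,x_j,\qquad o_j=\frac1{n'}\sum_i\sigma(U_i^\top x_j).$$

While all $\|U_i\|\le1/4$, the residuals $y_j-o_j$ lie in $[1/2,3]$. All inner products $x_j^\top x_l$ are at least $13/16$. So every pre-activation rises by at least $hp/4$ per step, and each $U_i$ moves by at most $5h$. For small $\alpha$ and $h$, all neurons therefore fire on all three points from time $O(\alpha/p+h)$ until time $1/30$.

The gradient flow of linear regression on $x_1,x_2$ with equal weights, started at zero, is

$$U(s)=\big(4(1-e^{-s/16}),\ 0,\ 2(1-e^{-s})\big).$$

Its pre-activations on $x_1,x_2$ are at least $1-e^{-s}$. Its limit $U^*=(4,0,2)$ has pre-activations $(3,1,-1)$. Fix $s_0$ with $\|U(s_0)-U^*\|\le1/100$.

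While all neurons keep firing on $x_1,x_2$, Grönwall's inequality gives

$$\max_i\|U_i-U(s)\|\le C(p+\alpha/p+h)\qquad\text{for }s\le s_0+1.$$

Choose $p$, and then $\alpha$ and the bound on $h$, so that this is at most $1/100$. The estimate itself then keeps all neurons firing on $x_1,x_2$ for $s\ge1/30$. So it holds throughout the interval.

At the first iterate with $s\ge s_0$, every $U_i$ is within $1/50$ of $U^*$. While all neurons fire on exactly $x_1,x_2$, they receive identical updates. Their mean then performs gradient descent on a convex quadratic minimized at $U^*$, so its distance to $U^*$ does not increase. By induction, every $U_i$ stays within $3/50$ of $U^*$, and $o_3=0$ forever.

Whenever $o_3\le1/2$, the loss is at least a constant. At an earlier iterate with $o_3>1/2$, the identity $U(s)^\top x_3=2U(s)^\top x_2-U(s)^\top x_1$ gives $2o_2-o_1>0$. Since $2y_2-y_1=-1$, one of the first two residuals has magnitude at least $1/3$. Thus the loss is at least a constant at all times.

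**Case II: $n\varsigma>\alpha\sqrt\epsilon$.** With probability $1/2$, let $\tilde x=\sqrt\epsilon\,e_1$, and call this input $x_\circ$. Otherwise, let $\tilde x$ be uniform on the unit sphere of $e_1^\perp$, and write $\mathbb E_\perp$ for expectation over this sphere.

Take $v=(c_1\alpha e_1,0)$ for a small constant $c_1$. The labels vanish on the sphere, and the label of $x_\circ$ is $y_\circ=c_1\alpha\sqrt\epsilon\le c_1n\varsigma$.

At initialization, any two neurons both have pre-activation at least $\varsigma$ on a constant fraction of the sphere. Hence, while every neuron is within $\varsigma/4$ of its initial value,

$$c_2n\varsigma\le A_i:=\mathbb E_\perp[f\mathbb 1_i]\le Cn\varsigma,\qquad f(x_\circ)\le n\varsigma.$$

Each such step moves a neuron by at most $C\eta n\varsigma$. These bounds therefore hold up to a time $t_0\ge c_3/(\eta n)$. The constants $c_2,c_3$ do not depend on $c_0$ or $c_1$.

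The pre-activation $q_i=w_i^\top x_\circ$ starts at a value of at most $c_0\varsigma$ and satisfies

$$q_i^+=q_i-\frac\eta2A_i+\frac\eta2(1+\epsilon)\big(y_\circ-f(x_\circ)\big)\mathbb 1(q_i>0).$$

Choose $c_1\le c_2/4$. Before time $t_0$, each step then lowers $q_i$ by at least $\eta c_2n\varsigma/4$. With $c_0<c_2c_3/4$, all $q_i$ are negative at time $t_0$. They remain negative, because $A_i\ge0$ always.

For $t\le t_0$, the loss is at least $(\mathbb E_\perp f)^2/4\ge c\epsilon$. For $t\ge t_0$, we have $f(x_\circ)=0$, so the loss is at least $y_\circ^2/4\ge c\epsilon$. ∎
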